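\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}

\newcommand{\Cl}{\mathcal Q}
\newcommand{\Hil}{\mathcal H}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\Me}{\mathcal P}
\newcommand{\De}{\mathcal D}
\newcommand{\Ent}{\mathcal S}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\mathrm t}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Exact Quantum Capacity at Low Loss\\ in Fermionic Linear Optics}
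\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the quantum capacity of every fermionic Gaussian channel from $n$ modes to $n$ modes whose transmissivities are all at least $0.93$. The number of modes and the Gaussian state of the environment are arbitrary. The capacity equals the coherent information of a single Gaussian input, and at higher rates the fidelity decays exponentially. For an environment at infinite temperature, transmissivity $0.901$ suffices and the capacity has a closed form. That formula fails below $(\sqrt5-1)/2$. A single--letter formula also holds for non--Gaussian fermionic channels in a neighborhood of the identity whose size depends on $n$. The main tool is an operator inequality on Clifford algebras, proved by a Grassmann identity that exchanges two factors across an auxiliary beam splitter.

\medskip
\noindent\textbf{Keywords:} Quantum Capacity, Fermionic Gaussian Channels, Entropy Inequalities, Clifford Algebras.

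\medskip
\noindent\textbf{AMS Subject Classification:} 81P45, 94A40, 15A66
\end{abstract}

\tableofcontents

\begin{notation}
All spaces are finite--dimensional, $\Tr$ is the unnormalized trace, and states are identified with their density matrices. Logarithms are natural, and the logarithm of a state is set to zero on its kernel. We write $\Ent(\rho)$ for the von Neumann entropy, $\Ent(\rho\Vert\sigma)$ for the relative entropy and $h$ for the binary entropy. The transpose of a matrix $A$ is $A^{\T}$.
\end{notation}

\section{Introduction}

Entropy power inequalities serve to bound capacities. K\"onig and Smith \cite{KS} and De Palma, Mari and Giovannetti \cite{DMG} established them for the bosonic beam splitter. Aza and Barbosa \cite{AB} then formulated a fermionic version for Gaussian states, in the hope of understanding the capacities of fermionic linear optics. A capacity, however, is a supremum over all codes, and an inequality for Gaussian inputs does not bound it. In this paper we compare the entropies at the two output ports of a fermionic beam splitter for \emph{all} even inputs, when the environment is Gaussian and the loss is small. The comparison is sharp enough to give the quantum capacity.

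The basic example is the thermal attenuator,
\begin{equation}\label{eq:bs}
a\longmapsto\sqrt\lambda\,a+\sqrt{1-\lambda}\,a',
\end{equation}
where $a$ is the signal mode and $a'$ is an environment mode with mean occupation $\nu$. An input $\rho$ produces a state $\rho_B$ for the receiver and a state $\rho_E$ for the environment, purifier included. The quantum capacity is governed by the coherent information $\Ent(\rho_B)-\Ent(\rho_E)$, maximized over joint inputs to arbitrarily many uses \cite{Dev}.

One use suffices for degradable channels \cite{DS}. Greplov\'a and Giedke \cite{GG} showed that the only degradable fermionic Gaussian channels are of pure--loss type, which excludes \eqref{eq:bs} when $0<\nu<1$ and $\lambda<1$. Salek, Negari, Smith, Eisert and Leung \cite{SNSEL} found the quantum capacity of a particular Gaussian channel that retains some Majorana operators without noise. They also showed that several additivity statements fail for fermions. To our knowledge, no positive value of the capacity of \eqref{eq:bs} was known for $0<\nu<1$ and $\lambda<1$.

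For systems composed by the ordinary tensor product, the low--noise problem was solved very recently. Mao and Fang \cite{MF} and Bhalerao et al.\ \cite{BLL} proved single--letter formulas for finite--dimensional channels near the identity. Mele et al.\ \cite{MCF}, Pirandola \cite{Pir} and Zhuang \cite{Zh} treated bosonic Gaussian channels. These theorems do not cover fermions, because repeated uses of a fermionic channel are not an ordinary tensor power. For instance, at $\nu=1/2$ the product of a Majorana operator of the first mode and one of the $m$--th mode is damped by $\lambda$. The tensor power of the corresponding qubit channel damps its Jordan--Wigner image by $\lambda^{m-1}$. Nor can one copy the bosonic proof in \cite{Pir}, which represents operators by classical functions through heterodyne detection. Parity--respecting measurements on separate uses erase every product of two Majorana operators that belong to different uses.

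Our results are as follows.
\begin{itemize}
\item For a Gaussian channel with transmissivities at least $0.93$, the environment distinguishes any even input from a weakly polarized Gaussian state no better than the receiver does (Theorem \ref{th:entropy}).
\item For the same channels the coherent information is additive and has a Gaussian maximizer. Its maximum is the quantum capacity, with an exponential strong converse (Theorem \ref{th:capacity}). The threshold is independent of the number of modes and of the temperature, pairing and correlations of the environment. For non--Gaussian channels we obtain the single--letter formula in a neighborhood of the identity that depends on the number of modes.
\item For \eqref{eq:bs} with $\nu=1/2$, which is the fermionic Mehler semigroup considered in \cite{AB},
\begin{equation}\label{eq:hash}
Q=\ln2-2h\Big(\frac{1-\sqrt\lambda}{2}\Big)\qquad\text{for }\lambda\geq0.901.
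\end{equation}
The capacity is strictly larger than this expression for $\lambda<(\sqrt5-1)/2$ (Proposition \ref{prop:golden}). The interval in between remains open.
\end{itemize}

The outline of the argument is shared with the works just cited. One compares relative entropies at a stationary input \cite{MF,Pir}, and one passes from a weighted quadratic form on the environment to the receiver by an inverse operator inequality \cite[Appendices C, D]{Pir}. The new ingredient is Lemma \ref{lem:inverse}, which proves such an inequality on Clifford algebras without any measurement. Its commutative analogue is a case of Borell's reverse hypercontractivity \cite{Bor}.

The rest of the paper is arranged in this way:
\begin{itemize}
\item Section \ref{sec:frame} fixes the algebras, states and channels.
\item Section \ref{sec:main} states the theorems and derives them from the lemmata.
\item Section \ref{sec:tech} proves the lemmata.
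\item Appendix \ref{app} adapts the direct coding theorem to parity superselection.
\end{itemize}

\section{Mathematical Framework}\label{sec:frame}

\subsection{Clifford algebras and Grassmann variables}

The algebra $\Cl_n$ of $n$ modes is generated by self--adjoint elements $R_1,\dots,R_{2n}$ with $R_jR_k+R_kR_j=2\delta_{jk}$. It is the full operator algebra of a Hilbert space $\Hil_n$ of dimension $2^n$. The ordered monomials $R_S$, $S\subset\{1,\dots,2n\}$, form a basis. An element is \emph{even} or \emph{odd} if it commutes or anticommutes with the parity operator $P$. Odd elements of different systems anticommute.

Let $u_1,\dots,u_{2n}$ be odd operators with $u_ju_k=-u_ku_j$ for $j\neq k$. For $H=\sum_Sh_SR_S$ we put $H(u)\doteq\sum_Sh_Su_S$. If $H$ is self--adjoint, then $H(u)^*=H(u^*)$.

Grassmann variables $\theta_j$ anticommute with each other and with all odd operators. One has
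\begin{equation}\label{eq:gen}
\prod_j(1+\theta_ju_j)=\sum_S(-1)^{|S|(|S|-1)/2}\,\theta_S\,u_S .
\end{equation}
For $u=R$ this product equals $\e^{\theta\cdot R}$. Identities containing Grassmann variables are read coefficient by coefficient.

\subsection{States on Clifford algebras}

Physical states are even. Let $\sigma=\sigma_1\sigma_2$ be a product of even states of two systems. Under the identification $X_1\otimes X_2\mapsto X_1X_2$, each of the forms
\begin{equation}\label{eq:forms}
\Tr(\sigma X^*Y),\qquad\Tr(\sigma^{1/2}X^*\sigma^{1/2}Y)
\end{equation}
is the tensor product of the corresponding forms of the factors. Indeed, for homogeneous elements both sides vanish unless $X_1$ and $Y_1$ have the same parity. In that case $X_1^*Y_1$ and $X_1^*\sigma_1^{1/2}Y_1$ commute with the second algebra.

The \emph{covariance} $G$ of $\sigma$ is defined by $\Tr(\sigma R_jR_k)=\delta_{jk}+G_{jk}$. It is Hermitian and purely imaginary, with $\|G\|\leq1$. Each such matrix is the covariance of exactly one \emph{Gaussian} state, characterized by $\Tr(\sigma\e^{\theta\cdot R})=\e^{-\theta^{\T}G\theta/2}$. After an orthogonal change of generators, a Gaussian state is a product of one--mode states \cite{Bra1}. Hence it is faithful when $\|G\|<1$, and on its support
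\begin{equation}\label{eq:log}
\ln\sigma=-\tfrac12\sum_{j,k}(\artanh G)_{jk}R_jR_k+\mathrm{const},\qquad\artanh(\pm1)\doteq0 .
\end{equation}

Wick ordering is the linear bijection $\xi\mapsto\wick{\xi}_\sigma$ from the exterior algebra of $\mathbb C^{2n}$, with basis vectors $e_j$, onto $\Cl_n$ given by
\[
\wick{\e^{\theta\cdot e}}_\sigma\doteq\e^{\theta\cdot R}\big/\Tr(\sigma\e^{\theta\cdot R}).
\]
Let $\wedge J$ denote the direct sum of the exterior powers of a matrix $J$. For Gaussian $\sigma$ and $X=\wick{\xi}_\sigma$,
\begin{equation}\label{eq:wick}
\Tr(\sigma X^*X)=\langle\xi,\wedge(1+G)\,\xi\rangle,\qquad
\Tr(\sigma^{1/2}X^*\sigma^{1/2}X)=\big\langle\xi,\wedge\big(\sqrt{1-G^2}\big)\xi\big\rangle .
\end{equation}
By factorization it suffices to check this for one mode with occupation $x$. There the elements $1,a,a^*,a^*a-x$ are orthogonal for both forms. Their squared norms are $1,x,1-x,x(1-x)$ for the first form and $1,\sqrt{x(1-x)},\sqrt{x(1-x)},x(1-x)$ for the second, as \eqref{eq:wick} requires.

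\subsection{Channels}

An $n$--mode \emph{fermionic channel} $\Phi$ is specified by an environment of $n'$ modes with generators $R'_j$, a unit vector $\Omega\in\Hil_{n'}$ of definite parity, and an even unitary $U$ of the joint system. We represent $R_j$ by $R_j\otimes1$ and $R_j'$ by $P\otimes R_j'$ on $\Hil_B\otimes\Hil_E\doteq\Hil_n\otimes\Hil_{n'}$. The isometry $\V\varphi\doteq U(\varphi\otimes\Omega)$ defines
\[
\Phi^*(Y)\doteq\V^*Y\V\quad(Y\in\Cl_n),\qquad\Psi^*(X)\doteq\V^*X\V\quad(X\in\Cl_{n'}).
\]
Both maps are unital, completely positive and parity preserving. For an even state $\rho$, the marginals $\rho_B$ and $\rho_E$ of $\V\rho\V^*$ are even. The \emph{coherent information} is
\[
I(\rho,\Phi)\doteq\Ent(\rho_B)-\Ent(\rho_E).
\]
The product $\Phi_1\otimes\Phi_2$ is the fermionic channel with unitary $U_1U_2$ and the product environment state. If $Y_i$ belongs to the joint algebra of the $i$--th system and its environment, then
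\begin{equation}\label{eq:prod}
\V^*Y_1Y_2\V=(\V_1^*Y_1\V_1)(\V_2^*Y_2\V_2).
\end{equation}

The channel is \emph{Gaussian} if $\Omega$ is Gaussian and $Y\mapsto U^*YU$ acts on linear combinations of $(R,R')$ by a real orthogonal matrix $\left(\begin{smallmatrix}A&D\\N&M\end{smallmatrix}\right)$. With $C\doteq N^{\T}G_\Omega N$ one then has
\begin{equation}\label{eq:gauss}
\Phi^*(\e^{\theta\cdot R})=\e^{(A\theta)\cdot R}\,\e^{-\theta^{\T}C\theta/2},\qquad
\Psi^*(\e^{\theta\cdot R'})=\e^{(D\theta)\cdot R}\,\e^{-\theta^{\T}M^{\T}G_\Omega M\theta/2}.
\end{equation}
Thus a Gaussian input has Gaussian outputs, with covariances
\[
G_B=A^{\T}GA+C,\qquad G_E=D^{\T}GD+M^{\T}G_\Omega M .
\]
The pairs $(A,C)$ that occur are exactly those with $A$ real, $C$ Hermitian and purely imaginary, and $\pm C\leq1-A^{\T}A$; see \cite{Bra1,GG}. The \emph{transmissivities} are the eigenvalues of $A^{\T}A$, and $\lambda(\Phi)$ denotes the smallest one. Orthogonality gives $\|D\|^2=1-\lambda(\Phi)$.

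The \emph{Mehler channel} $\Me_\lambda$, for $\lambda=(\lambda_j)\in[0,1]^{2n}$, has $A=\mathrm{diag}(\sqrt{\lambda_j})$ and $C=0$. Equivalently, $\Me_\lambda^*(R_S)=\prod_{j\in S}\sqrt{\lambda_j}\,R_S$. These are Bravyi's product channels \cite{Bra2}. They conjugate by $\ii PR_j$ with probability $(1-\sqrt{\lambda_j})/2$, independently for each $j$.

\subsection{Reference states}

Let $\sigma$ be a faithful even input and put $L\doteq\ln\sigma_E-\ln\sigma_B$. The range of $\V$ lies in $\supp\sigma_B\otimes\supp\sigma_E$, and every even state $\rho$ satisfies
\begin{equation}\label{eq:identity}
\Ent(\rho_B\Vert\sigma_B)-\Ent(\rho_E\Vert\sigma_E)=\Tr(\rho\,\V^*L\V)-I(\rho,\Phi).
\end{equation}

To a number $s\in(1/\sqrt2,1)$ we attach
\begin{equation}\label{eq:param}
W\doteq\frac{2s}{2s^2-1},\qquad t\doteq\sqrt{W(1-s^2)},\qquad\mu\doteq\frac1{1+t^2}.
\end{equation}
These parameters may depend on the index $j$ of the generator, which we suppress. Only two values will be used:
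\begin{equation}\label{eq:values}
s=0.96:\ \ W<2.28,\ \mu<0.85;\qquad\qquad s=0.974:\ \ W<2.171,\ \mu<0.9 .
\end{equation}
Let $\widetilde R_j$ generate another copy of $\Cl_n$, with maximally mixed state $\tau$. For $H\in\Cl_n$ define
\[
\|H\|_{\sigma,W}^2\doteq\Tr\Big(\sigma\tau\,H\big(R+\sqrt W\widetilde R\big)^*H\big(R+\sqrt W\widetilde R\big)\Big).
\]

\begin{definition}
The pair $(\Phi,\sigma)$ is \emph{stationary} if $\V^*L\V$ is a scalar, necessarily equal to $I(\sigma,\Phi)$. It is \emph{regular} if, for some choice of the parameters \eqref{eq:param}:
\begin{enumerate}
\item[(R1)] $\Phi^*\De^*=\Me_\mu^*$ for a unital, completely positive, parity preserving map $\De^*$ on $\Cl_n$;
\item[(R2)] $\|\Psi^*(X)\|_{\sigma,W}^2\leq\Tr(\sigma_E^{1/2}X^*\sigma_E^{1/2}X)$ for all $X\in\Cl_{n'}$.
\end{enumerate}
\end{definition}

\section{Main results}\label{sec:main}

\begin{theorem}[Entropy inequality for the two ports]\label{th:entropy}
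Let $\Phi$ be a Gaussian channel on any number of modes with $\lambda(\Phi)\geq0.93$. Let $\sigma$ be a Gaussian state whose covariance has norm $r<1$, where
\begin{equation}\label{eq:cond}
(3.28+r)^2\,(1-\lambda(\Phi))\leq1-r^2 .
\end{equation}
This condition holds whenever $r\leq0.3$. Then every even state $\rho$ satisfies
\[
\Ent(\rho_E\Vert\sigma_E)\leq\Ent(\rho_B\Vert\sigma_B).
\]
In particular, $I(\rho,\Phi)\leq I(\sigma,\Phi)$ if $\rho$ has the same covariance as $\sigma$.
\end{theorem}

\begin{proof}
Take $s=0.96$. Since $0.85<0.93/1.07$, Lemma \ref{lem:gauss} and \eqref{eq:values} show that $(\Phi,\sigma)$ is regular. Lemma \ref{lem:compare} gives the inequality. The range $r\leq0.3$ is allowed because $3.58^2\cdot0.07<0.91$.

By \eqref{eq:log} and \eqref{eq:gauss}, $\V^*L\V$ has degree at most two. If the covariances agree, its expectation in $\rho$ is therefore $I(\sigma,\Phi)$, and \eqref{eq:identity} gives the last assertion.
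\end{proof}

A \emph{code} of dimension $K$ for $m$ uses of $\Phi$ consists of a state on $\Hil_{mn}\otimes\mathbb C^K$ commuting with $P\otimes1$, and a decoding channel from the output of $\Phi^{\otimes m}$ to $\mathbb C^K$ that is unchanged by conjugating its input with $P$. Its \emph{fidelity} $F$ is the probability that the resulting state passes the test for a fixed maximally entangled vector $\Upsilon\in\mathbb C^K\otimes\mathbb C^K$. The quantum capacity $Q(\Phi)$ is the supremum of $\liminf_m m^{-1}\ln K$ over sequences of codes with $F\to1$.

\begin{theorem}[Quantum capacity]\label{th:capacity}
There are numbers $\varepsilon_n>0$ with the following property. Let $\Phi$ be an $n$--mode fermionic channel satisfying one of these hypotheses:
\begin{enumerate}
\item[(a)] $\Phi$ is Gaussian and $\lambda(\Phi)\geq0.93$;
\item[(b)] $\Phi=\Me_\lambda$ with all $\lambda_j\geq0.901$;
\item[(c)] $\|\Phi^*(Y)-Y\|\leq\varepsilon_n\|Y\|$ for all $Y\in\Cl_n$.
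\end{enumerate}
Then there is a faithful even state $\sigma$, Gaussian in case (a) and maximally mixed in case (b), such that
\[
Q(\Phi)=\max_{\rho\ \mathrm{even}}I(\rho,\Phi)=I(\sigma,\Phi).
\]
For each $\varepsilon>0$ there are $c,c'>0$, depending on $\Phi$ and $\varepsilon$, such that every code with $\ln K\geq m(Q(\Phi)+2\varepsilon)$ has $F\leq c'\e^{-cm}$. Finally, if each of $\Phi_1,\dots,\Phi_m$ satisfies one of (a)--(c), then
\begin{equation}\label{eq:add}
\max_{\rho\ \mathrm{even}}I(\rho,\Phi_1\otimes\dots\otimes\Phi_m)=\sum_iQ(\Phi_i).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a regular stationary pair exists.} In case (a), Lemma \ref{lem:stat} gives a stationary Gaussian $\sigma$ with $\|G\|\leq0.3$. The pair is regular, as in the preceding proof.

In case (b), the maximally mixed state is stationary by the same lemma. Take $s=0.974$. Then (R1) holds with the Mehler channel of parameters $\mu/\lambda_j$. Condition (R2) follows from Lemma \ref{lem:gauss} with $r=0$, because $3.171^2\cdot0.099<1$.

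Case (c) is Lemma \ref{lem:near}.

\emph{Step 2: additivity.} By Lemma \ref{lem:product}, a product of such pairs is regular and stationary. Lemma \ref{lem:compare} and \eqref{eq:identity} then give
\[
I(\rho,\Phi_1\otimes\dots\otimes\Phi_m)\leq\sum_iI(\sigma_i,\Phi_i),
\]
with equality at the product of the $\sigma_i$. Put $I\doteq I(\sigma,\Phi)$. Lemma \ref{lem:direct} gives $Q(\Phi)\geq I$. All assertions follow once we prove exponential decay of $F$ for $\ln K\geq m(I+2\varepsilon)$.

\emph{Step 3: concentration.} Let $\V_m$ be the isometry of $\Phi^{\otimes m}$ and $L_m$ the sum of the $m$ copies of $L$. Put $\ell\doteq1+\|L\|$. By stationarity, $L$ has mean $I$ in every unit vector in the range of $\V$. Hoeffding's lemma gives $\V^*\e^{uL}\V\leq\e^{uI+u^2\ell^2/2}$ for $u>0$. By \eqref{eq:prod}, $\V_m^*\e^{uL_m}\V_m$ is a product of $m$ commuting copies of this operator.

Let $\Pi$ be the projection $\Pi_\alpha$ of Lemma \ref{lem:oneshot} for $(\Phi^{\otimes m},\sigma^{\otimes m})$ and $\alpha=m(I+\varepsilon)$. Markov's inequality with $u=\varepsilon/\ell^2$ yields
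\[
\|(1-\Pi)\V_m\|\leq\e^{-m\varepsilon^2/(4\ell^2)} .
\]

\emph{Step 4: the strong converse.} The parity restrictions on the code are not needed here. By linearity we may assume that the code state is a vector $\psi$. Dilate the decoder to an isometry $J\colon\Hil_B\to\mathbb C^K\otimes\Hil_{B'}$. For a suitable unit vector $\xi\in\Hil_{B'}\otimes\Hil_E$,
\[
\sqrt F=|\langle J^*(\Upsilon\otimes\xi),\V_m\psi\rangle| .
\]
Order the squared Schmidt coefficients of $\xi$ as $p_1\geq p_2\geq\cdots$, so that $p_i\leq1/i$. Let $\xi_k$ collect the terms with $2^k\leq i<2^{k+1}$, for $0\leq k\leq mn'$, and put $g_k\doteq J^*(\Upsilon\otimes\xi_k)$. The $B$--marginal of $g_k$ has norm at most $2^{-k}/K$, and its $E$--marginal has rank at most $2^k$. Hence Lemma \ref{lem:oneshot} gives
\[
\sqrt F\leq\|(1-\Pi)\V_m\|+\sum_k\|\V_m^*\Pi g_k\|
\leq\e^{-m\varepsilon^2/(4\ell^2)}+(1+mn')\,\kappa_m\big(2\e^{-m\varepsilon}\big)^{1/6}.
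\]
Here $\kappa_m$ counts pairs of distinct eigenvalues of $\sigma_B^{\otimes m}$ and $\sigma_E^{\otimes m}$, so it grows polynomially in $m$.
\end{proof}

Hypothesis (c) covers the $n$--mode beam splitter with an arbitrary even environment state, for transmissivity above a threshold that depends only on $n$. Indeed, its unitary tends to $1$ as $\lambda\to1$. We do not know whether this threshold can be chosen independently of $n$.

\begin{corollary}
\begin{enumerate}
\item For $\lambda\geq0.93$ and every $\nu\in[0,1]$, the thermal attenuator \eqref{eq:bs} has
\[
Q=\max_{0\leq x\leq1}\big[h(y)-h(q_+)-h(q_-)\big],
\]
where $y=\lambda x+(1-\lambda)\nu$ and $2q_\pm=1-x+y\pm\sqrt{(1-x-y)^2+4\lambda x(1-x)}$.
\item If all $\lambda_j\geq0.901$, then $Q(\Me_\lambda)=n\ln2-\sum_{j=1}^{2n}h\big((1-\sqrt{\lambda_j})/2\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
An even one--mode state is determined by its occupation $x$. Purify it by sharing one particle with a reference mode. The output and the reference are then in a gauge--invariant Gaussian state. Its one--particle matrix has diagonal entries $y$ and $1-x$, and off--diagonal entries $\sqrt{\lambda x(1-x)}$. Its entropy $h(q_+)+h(q_-)$ equals $\Ent(\rho_E)$, which proves part 1. Part 2 uses the value computed in Lemma \ref{lem:stat}.
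\end{proof}

The right side of \eqref{eq:hash} is positive for $\lambda\geq0.61$, but it is not the capacity on that whole range. The mechanism is the degenerate--code effect known for qubits \cite{DSS,Loc}.

\begin{proposition}\label{prop:golden}
For $0\leq\lambda<(\sqrt5-1)/2$ and $\nu=1/2$, the quantum capacity of \eqref{eq:bs} is strictly larger than $\ln2-2h(p)$, where $p=(1-\sqrt\lambda)/2$.
\end{proposition}

\begin{proof}
On even operators, $m$ uses act as conjugation by $R_S$, where $S$ contains each of the $2m$ indices independently with probability $p$. Let $\rho$ be maximally mixed on the subspace $P=1$. The parity is flipped with probability $(1-\lambda^m)/2$, so
\[
\Ent(\rho_B)=(m-1)\ln2+h\big((1-\lambda^m)/2\big)\geq(m-\lambda^{2m})\ln2 .
\]
The number $\Tr(\rho R_S^*R_T)$ has modulus one if $T\in\{S,S^c\}$ and vanishes otherwise. Thus $\Ent(\rho_E)$ is the Shannon entropy of the unordered pair $\{S,S^c\}$. When $|S|=m$, the two members of this pair are equally likely. Therefore
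\[
\Ent(\rho_E)\leq2m\,h(p)-\binom{2m}{m}\big(p(1-p)\big)^m\ln2\leq2m\,h(p)-\frac{(1-\lambda)^m}{2m+1}\ln2 .
\]
Since $1-\lambda>\lambda^2$, the coherent information exceeds $m(\ln2-2h(p))$ for large $m$. Now apply Lemma \ref{lem:direct}.
\end{proof}

\section{Technical results}\label{sec:tech}

\subsection{Beam splitter operators and an inverse inequality}

\begin{lemma}[Inverse inequality]\label{lem:inverse}
Fix parameters as in \eqref{eq:param}. For every even self--adjoint $H\in\Cl_n$ there is an even $Z\geq0$ in $\Cl_n$ such that, for all $\varepsilon>0$ and all even states $\sigma$,
\begin{equation}\label{eq:inverse}
H\,\Me_\mu^*\big((Z+\varepsilon)^{-1}\big)\,H\leq1,\qquad\Tr\big(\sigma\,\Me_\mu^*(Z)\big)=\|H\|_{\sigma,W}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Adjoin two fermionic modes $a_j,f_j$ for each generator $R_j$, and call $(R_j,a_j,f_j)$ the site $j$. Let $\E$ be the expectation in the vacuum of the $f_j$. It is a positive bimodule map onto the algebra generated by the $R_j$ and $a_j$. It satisfies $\E[f_j^*Y]=\E[Yf_j]=0$, and it factorizes over sites.

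\emph{Step 1: one site.} Omit the index $j$ and define
\[
k\doteq aa^*+s\,a^*a,\qquad v\doteq R+\frac ts\,a^*,\qquad d\doteq t\,a+s\sqrt W f,\qquad z\doteq R+t\,a+d^* .
\]
Let $\Gamma$ be the beam splitter on the modes $a,f$ that fixes their vacuum and implements the reflection
\[
a^*\mapsto s\,a^*-\sqrt{1-s^2}\,f^*,\qquad f^*\mapsto-\sqrt{1-s^2}\,a^*-s\,f^* .
\]
It is an even self--adjoint unitary, and $\E[\Gamma]=k$. Since $t=\sqrt{W(1-s^2)}$, we have $\Gamma d^*=-\sqrt Wf^*\Gamma$. It follows that $\E[\Gamma d^*]=0$ and $\E[d\,\Gamma d^*]=-sWk$. Using $ka=a$ and $ak=sa$, we find
\begin{align*}
\E[\Gamma z]&=k(R+ta)=v^*k,\\
\E[z^*\Gamma z]&=k+t(Ra+a^*R)+t^2a^*a-sWk,\\
v^*kv&=k+t(Ra^*+aR)+\frac{t^2}{s}\,aa^* .
\end{align*}
The last two lines add up to $(2+t^2/s-sW)k$, which vanishes by \eqref{eq:param}. Taking the adjoint of the first line gives $\E[z^*\Gamma]=kv$. With Grassmann variables $\theta,\eta$, these relations combine into
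\begin{equation}\label{eq:exchange}
(1+\eta v^*)\,k\,(1+\theta v)=\E\big[(1+\theta z^*)\,\Gamma\,(1+\eta z)\big].
\end{equation}
Note that $\theta$ and $\eta$ have changed sides.

\emph{Step 2: all sites.} Multiply \eqref{eq:exchange} over $j$. Every factor is even, so factors at different sites commute. Put $\mathbf k\doteq\prod_jk_j$ and $\boldsymbol\Gamma\doteq\prod_j\Gamma_j$. Expand by \eqref{eq:gen} and compare the coefficients of $\theta_S\eta_T$ for $|S|$ and $|T|$ even. The monomials $\theta_S$ and $\eta_T$ are then central, and the signs in \eqref{eq:gen} are the same on both sides. Thus
\[
(v^*)_T\,\mathbf k\,v_S=\E\big[(z^*)_S\,\boldsymbol\Gamma\,z_T\big].
\]
Multiplying by $h_Sh_T$ and summing gives $H(v)^*\mathbf kH(v)=\E[H(z)^*\boldsymbol\Gamma H(z)]$.

Let $P_0$ project onto the vacuum of the $a_j$. Then $P_0H(v)=HP_0$, $P_0\leq\mathbf k$ and $\boldsymbol\Gamma\leq1$. Consequently
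\begin{equation}\label{eq:chain}
HP_0H\leq H(v)^*\mathbf kH(v)=\E[H(z)^*\boldsymbol\Gamma H(z)]\leq\E[H(z)^*H(z)].
\end{equation}

\emph{Step 3: the operator $Z$.} Write $z_j=y_j+s\sqrt Wf_j^*$, where $y_j\doteq R_j+t(a_j+a_j^*)$. Since $y_j^2=1/\mu$, the assignment $\pi(R_j)\doteq\sqrt\mu\,y_j$ defines a faithful representation of $\Cl_n$. It satisfies $P_0\pi(Y)P_0=\Me_\mu^*(Y)P_0$.

The right side of \eqref{eq:chain} is a positive even polynomial in the $y_j$, so it equals $\pi(Z)$ for an even $Z\geq0$. Inequality \eqref{eq:chain} implies $\|\pi(Z+\varepsilon)^{-1/2}HP_0\|\leq1$, which is the first assertion.

On the joint vacuum of the $a_j$ and $f_j$, the operator $H(z)$ acts as $H(R+d^*)$ and also as $H(R+d+d^*)$, because each site occurs at most once in a monomial. The operators $(d_j+d_j^*)/\sqrt W$ are Clifford generators, and the vacuum restricts to their maximally mixed state. Taking the expectation of $\pi(Z)$ proves the second assertion.
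\end{proof}

\subsection{Regular pairs and relative entropy}

\begin{lemma}\label{lem:product}
Products of regular pairs are regular, and products of stationary pairs are stationary.
\end{lemma}

\begin{proof}
By \eqref{eq:prod} and the factorization of \eqref{eq:forms}, both sides of (R2) are tensor products of positive semidefinite forms. Inequalities between such forms are preserved by tensor products.

For (R1), choose homogeneous Kraus operators for $\De_1^*$, and multiply the odd ones by the parity of the second system. The resulting operators commute with the second algebra. They implement $Y_1Y_2\mapsto\De_1^*(Y_1)Y_2$, which is therefore completely positive. Treat $\De_2^*$ in the same way, compose the two maps, and use \eqref{eq:prod}.

Finally, $\V^*L\V$ is the sum of the corresponding operators of the factors.
\end{proof}

The next lemma is an uncertainty relation. Up to the cutoff $\Pi_\alpha$, a vector that is spread out on $B$ and has small rank on $E$ is almost orthogonal to the range of $\V$.

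\begin{lemma}\label{lem:oneshot}
Let $(\Phi,\sigma)$ be regular. Let $P_x$ and $P'_y$ be the spectral projections of $\sigma_B$ and $\sigma_E$ for eigenvalues $x,y>0$, and let $\kappa$ be the number of pairs $(x,y)$. For $\alpha\in\mathbb R$ put $\Pi_\alpha\doteq\sum_{y\leq\e^\alpha x}P_x\otimes P'_y$. Let $\mathcal K$ be any auxiliary space. Every $g\in\Hil_B\otimes\Hil_E\otimes\mathcal K$ with $\|g\|\leq1$ and marginals $g_B,g_E$ satisfies
\[
\|\V^*\Pi_\alpha g\|\leq\kappa\,\big(2\e^\alpha\,\|g_B\|\rank g_E\big)^{1/6}.
\]
\end{lemma}

\begin{proof}
Fix $y\leq\e^\alpha x$. Put $g'\doteq(P_x\otimes P'_y)g$ and $\varphi\doteq\V^*g'$. Let $X$ project onto the span of $\supp g'_E$ and its image under parity. Then $X$ is even, $X\leq P'_y$, $Xg'=g'$, and
\begin{equation}\label{eq:sizes}
\Tr(\sigma_EX)\leq2y\rank g_E,\qquad g'_B\leq x^{-1}\|g_B\|\,\sigma_B .
\end{equation}
Set $H\doteq\Psi^*(X)$. We have
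\[
\|\varphi\|^2=\langle g',X\V\varphi\rangle\leq\|X\V\varphi\|=\langle\varphi,H\varphi\rangle^{1/2}\leq\|\varphi\|^{1/2}\|H\varphi\|^{1/2},
\]
so $\|\varphi\|^6\leq\|H\varphi\|^2$.

Take $Z$ from Lemma \ref{lem:inverse} and put $Y\doteq\De^*(Z)$. Choi's inequality for unital positive maps \cite{Choi} gives $(Y+\varepsilon)^{-1}\leq\De^*((Z+\varepsilon)^{-1})$. Together with (R1) and \eqref{eq:inverse}, this yields $\|(Y+\varepsilon)^{-1/2}\V H\|\leq1$. Letting $\varepsilon\to0$ we obtain
\[
\V H^2\V^*\leq Y\otimes1 .
\]
Moreover, (R1), \eqref{eq:inverse}, (R2) and the Cauchy--Schwarz inequality give
\[
\Tr(\sigma_BY)=\|H\|^2_{\sigma,W}\leq\Tr(\sigma_E^{1/2}X\sigma_E^{1/2}X)\leq\Tr(\sigma_EX).
\]
By \eqref{eq:sizes}, therefore,
\[
\|\varphi\|^6\leq\Tr(g'_BY)\leq2\,\frac yx\,\|g_B\|\rank g_E .
\]
Take sixth roots and sum over the pairs $(x,y)$.
\end{proof}

\begin{lemma}\label{lem:compare}
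If $(\Phi,\sigma)$ is regular, then $\Ent(\rho_E\Vert\sigma_E)\leq\Ent(\rho_B\Vert\sigma_B)$ for every even state $\rho$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and apply Lemma \ref{lem:oneshot} to the regular pair $(\Phi^{\otimes m},\sigma^{\otimes m})$, with $\alpha=m(\Tr(\rho\,\V^*L\V)+\varepsilon)$. The number $\kappa$ is polynomial in $m$.

Let $\psi$ purify $\rho^{\otimes m}$. The vector $\V_m\psi$ has marginals $\rho_B^{\otimes m}$ and $\rho_E^{\otimes m}$. Apply the typical projections of these two states to it, and call the result $g$. Then $\|g-\V_m\psi\|\to0$, and
\[
\|g_B\|\leq\e^{-m(\Ent(\rho_B)-\varepsilon)},\qquad\rank g_E\leq\e^{m(\Ent(\rho_E)+\varepsilon)} .
\]
The law of large numbers for $\ln\sigma_B$ and $\ln\sigma_E$ gives $\|(1-\Pi_\alpha)\V_m\psi\|\to0$. Hence $\|\V_m^*\Pi_\alpha g\|\to1$. This is compatible with Lemma \ref{lem:oneshot} only if $I(\rho,\Phi)\leq\Tr(\rho\,\V^*L\V)+3\varepsilon$. Let $\varepsilon\to0$ and use \eqref{eq:identity}.
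\end{proof}

\subsection{Gaussian channels}

In this subsection $\Phi$ is Gaussian, $\lambda\doteq\lambda(\Phi)>0$ and $\delta\doteq1-\lambda$. The parameter $s$ does not depend on $j$.

\begin{lemma}\label{lem:gauss}
Let $\sigma$ be Gaussian with $\|G\|\leq r<1$. Then
\begin{equation}\label{eq:kms}
D^{\T}D\leq\sqrt{\frac{\delta}{1-r^2}}\;\sqrt{1-G_E^2}.
\end{equation}
Condition (R1) holds if $\mu\leq\lambda/(2-\lambda)$, and (R2) holds if $(1+W+r)^2\delta\leq1-r^2$.
\end{lemma}

\begin{proof}
The matrix $G_E$ is the compression of $G\oplus G_\Omega$ by the isometry $\binom DM$. Hence $G_E^2\leq D^{\T}G^2D+M^{\T}M$, and so $1-G_E^2\geq(1-r^2)D^{\T}D$. Since $(D^{\T}D)^2\leq\delta D^{\T}D$, operator monotonicity of the square root gives \eqref{eq:kms}.

For (R1), put $A'\doteq\sqrt\mu\,A^{-1}$ and $C'\doteq-A'^{\T}CA'$. The hypothesis $\mu(2/\lambda-1)\leq1$ gives
\[
\pm C'\leq A'^{\T}(1-A^{\T}A)A'=A'^{\T}A'-\mu\leq1-A'^{\T}A' .
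\]
Thus $(A',C')$ defines a Gaussian channel $\De$, and $\Phi^*\De^*=\Me^*_\mu$ by \eqref{eq:gauss}.

For (R2), write $X=\wick{\xi}_{\sigma_E}$. Dividing the second identity in \eqref{eq:gauss} by its expectation in $\sigma$ shows that $\Psi^*(X)=\wick{(\wedge D)\xi}_\sigma$. The substitution $R\mapsto R+\sqrt W\widetilde R$ sends $\e^{\theta\cdot R}$ to $\e^{\theta\cdot(R+\sqrt W\widetilde R)}$ and preserves its expectation. It therefore sends $\wick{\zeta}_\sigma$ to $\wick{(\wedge J)\zeta}_{\sigma\tau}$, where $J=\binom{1}{\sqrt W}$. By \eqref{eq:wick},
\[
\|\Psi^*(X)\|^2_{\sigma,W}=\big\langle\xi,\wedge\big(D^{\T}(1+W+G)D\big)\xi\big\rangle .
\]
The hypothesis and \eqref{eq:kms} give $0\leq D^{\T}(1+W+G)D\leq\sqrt{1-G_E^2}$. Exterior powers preserve the order of positive matrices, so the second formula in \eqref{eq:wick} yields (R2).
\end{proof}

\begin{lemma}\label{lem:stat}
If $\lambda\geq0.93$, there is a Gaussian $\sigma$ with $\|G\|\leq0.3$ such that $(\Phi,\sigma)$ is stationary. For a Mehler channel with parameters $\lambda_j$, the maximally mixed state is stationary, and its coherent information is $n\ln2-\sum_jh\big((1-\sqrt{\lambda_j})/2\big)$.
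\end{lemma}

\begin{proof}
By \eqref{eq:log} and \eqref{eq:gauss}, a faithful Gaussian state is stationary if
\begin{equation}\label{eq:stat}
A\,(\artanh G_B)\,A^{\T}=\Lambda(G),\qquad\Lambda(G)\doteq D\,(\artanh G_E)\,D^{\T}.
\end{equation}
We have $1\pm G_E=D^{\T}(1\pm G)D+M^{\T}(1\pm G_\Omega)M$. The kernels of these two matrices are thus the same for all $G$ with $\|G\|<1$, and $\Lambda$ is continuous there.

For $|x|<1$ one has $\sqrt{1-x^2}\,|\artanh x|\leq\sup_u u/\cosh u<2/3$. If $\|G\|\leq0.3$, then \eqref{eq:kms} holds with the constant $\sqrt{0.07/0.91}=1/\sqrt{13}$. Consequently $\|\Lambda(G)\|\leq2/(3\sqrt{13})$.

Consider the continuous map
\[
\Theta(G)\doteq(A^{\T})^{-1}\Big[\tanh\big(A^{-1}\Lambda(G)(A^{\T})^{-1}\big)-C\Big]A^{-1}.
\]
Its values are Hermitian and purely imaginary. For $\|G\|\leq0.3$,
\[
\|\Theta(G)\|\leq\frac1\lambda\Big(\frac{2}{3\sqrt{13}\,\lambda}+\delta\Big)<0.29 .
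\]
Brouwer's theorem gives a fixed point in this ball, and a fixed point satisfies \eqref{eq:stat}.

For a Mehler channel, mix each $R_j$ with an environment generator that is maximally paired with a purifying generator. At $G=0$,
\[
G_B=0,\qquad G_E=\begin{pmatrix}0&\ii A\\-\ii A&0\end{pmatrix},\qquad D=\begin{pmatrix}-\sqrt{1-A^2}&0\end{pmatrix}.
\]
Odd functions of $G_E$ have zero diagonal blocks, so both sides of \eqref{eq:stat} vanish. The eigenvalues $\pm\sqrt{\lambda_j}$ of $G_E$ give the stated entropy.
\end{proof}

\subsection{Channels close to the identity}

\begin{lemma}\label{lem:near}
If $\varepsilon_n$ is small enough, every channel satisfying hypothesis (c) of Theorem \ref{th:capacity} belongs to a regular stationary pair.
\end{lemma}

\begin{proof}
Put $d\doteq2^n$ and $s=0.96$. Let $\sigma$ maximize $I(\cdot,\Phi)$ over even states. As $\varepsilon_n\to0$, we have $\Ent(\rho_E)\to0$ and $I(\rho,\Phi)-\Ent(\rho)\to0$, uniformly in $\rho$ and $\Phi$. Hence $\sigma\geq1/(2d)$ for small $\varepsilon_n$.

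The supports of the outputs are the same for all faithful inputs, so $I(\cdot,\Phi)$ is differentiable at $\sigma$. Its derivative along an even traceless self--adjoint $Y$ is $\Tr(Y\V^*L\V)$, and this must vanish. The even operator $\V^*L\V$ is therefore a scalar.

The Choi matrix of $\Me_\mu$ is positive definite, since the products of the $\ii PR_j$ span $\Cl_n$. Thus $\De^*\doteq(\Phi^*)^{-1}\Me_\mu^*$ is completely positive for small $\varepsilon_n$, which gives (R1).

For both forms in (R2), the identity is a unit vector orthogonal to all $X$ with $\Tr(\sigma_EX)=0$. It suffices to treat such $X$. Let $p_0\geq p_1\geq\cdots$ be the eigenvalues of $\sigma_E$, with eigenvectors $|i\rangle$ of definite parity. At most $d^2$ of them are nonzero. The Kraus operators $K_i\doteq\langle i|\V$ satisfy
\[
\|K_i\|^2\leq2d\,\Tr(\sigma K_i^*K_i)=2d\,p_i .
\]
The map $\Psi^*$ sends $|i\rangle\langle j|$ to $K_i^*K_j$ or $K_i^*PK_j$, according to its parity. Since $p_0|X_{00}|\leq\sum_{i\geq1}p_i|X_{ii}|$, we obtain
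\[
\|\Psi^*(X)\|\leq4d\sum_{(i,j)\neq(0,0)}\sqrt{p_ip_j}\,|X_{ij}|\leq4d^3p_1^{1/4}\Big(\sum_{i,j}\sqrt{p_ip_j}\,|X_{ij}|^2\Big)^{1/2}.
\]
The last sum is the right side of (R2). Now $\|\cdot\|_{\sigma,W}$ is bounded by the operator norm times a constant depending only on $n$, and $p_1\to0$ because $\Ent(\sigma_E)\to0$. So (R2) holds for small $\varepsilon_n$.
\end{proof}

\appendix
\section{Codes and Parity Superselection}\label{app}

We use the direct coding theorem \cite{Dev} in the following form. For a finite--dimensional channel composed by ordinary tensor products, every rate below the coherent information of any input is achievable for entanglement generation.

\begin{lemma}\label{lem:direct}
For every fermionic channel $\Phi$, every $k\geq1$ and every even state $\rho$ on $k$ inputs, $k\,Q(\Phi)\geq I(\rho,\Phi^{\otimes k})$.
\end{lemma}

\begin{proof}
Let $\Delta(Y)\doteq(Y+PYP)/2$ on a block of $k$ uses. Regard $\mathcal N\doteq\Phi^{\otimes k}\circ\Delta$ as an ordinary channel. Even operators of different blocks commute and generate an ordinary tensor product. By \eqref{eq:prod}, the ordinary $l$--th tensor power of $\mathcal N$ is therefore realized by $kl$ uses of $\Phi$, with $\Delta$ applied to each block before and after transmission. These operations can be absorbed into the code state and the decoder, which then satisfy the parity conditions.

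The channel $\mathcal N$ maps $\rho$ to $\rho_B$. It has a dilation whose environment consists of $E$ and one further qubit. Its coherent information at $\rho$ is thus at least $I(\rho,\Phi^{\otimes k})-\ln2$, and the direct coding theorem gives
\[
k\,Q(\Phi)\geq I(\rho,\Phi^{\otimes k})-\ln2 .
\]
Apply this to $\rho^{\otimes l}$ on $kl$ uses, divide by $l$, and let $l\to\infty$.
\end{proof}

\end{document}
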